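\documentclass[a4paper]{amsart}
\usepackage{a4,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\XX}{\mathbb X}
\newcommand{\EE}{\mathbf E}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathcal R}
\newcommand{\Sm}{\mathcal S}
\newcommand{\mm}{\mathbf m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Nash equilibria and regular first order MFGs]{Counting, rates and fluctuations of Nash equilibria for regular first order mean field games}
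\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite horizon first order mean field games with smooth separated costs and a continuous, compactly supported initial density. No monotonicity is assumed and shocks are allowed. Suppose that all Lagrangian equilibria are nondegenerate. Then, for large $N$, the $N$-player Nash equilibria in distributed open-loop strategies are in bijection with them, at distance $O(1/N)$. If $k$ of the $N$ initial positions are made public, the set of randomized open-loop Nash equilibria converges in probability to the whole set of Lagrangian equilibria at rate $(1+\sqrt k)/N$, with Gaussian fluctuations when $k\to\infty$. Nondegeneracy holds after almost every small perturbation of the terminal cost by a cut-off polynomial of sufficiently high degree.
\end{abstract}

\maketitle

{\small\noindent{\bf AMS-Subject Classification:} 49N80, 49N70, 60F05, 91A06, 91A16.}

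\section{Introduction}

This article compares the set of Nash equilibria of a deterministic $N$-player differential game with the set of equilibria of the corresponding first order mean field game (MFG). Since the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, the two models have mainly been linked by two statements: cluster points of Nash equilibria solve the MFG, and solutions of the MFG produce approximate Nash equilibria. Neither tells us whether a given solution is close to an \emph{exact} Nash equilibrium, how close it is, or how many exact equilibria there are.

Our starting point is a theorem of Fischer and Silva \cite[Theorem 3.1]{FS}. In their game the initial positions are independent with law $m_0$, and strategies are distributed: each player chooses a trajectory knowing only her own position. They prove that every cluster point of a sequence of symmetric Nash equilibria is a Lagrangian MFG equilibrium. Compactness results for stochastic games are due to Fischer \cite{F} and Lacker \cite{La16} for open-loop strategies, and to Lacker \cite{La20} for closed-loop strategies. The converse statements in \cite{La16,La20} concern approximate equilibria.

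Rates and fluctuations are well understood in regimes where the MFG has a unique solution. A smooth solution of the master equation yields rates \cite{CDLL} and a central limit theorem \cite{DLR}. Under semimonotonicity conditions, rates for distributed equilibria were obtained by Cirant, Jackson and Redaelli \cite{CJR} and, including deterministic dynamics, by Lam and M\'esz\'aros \cite{LM}.

When there are several solutions, some may fail to be limits. Nutz, San Martin and Tan \cite{NST} study this question through transversality conditions in an optimal stopping game. Selection principles for certain potential games with noise are proved in \cite{CD,DJS}. At the level of the limit model, Briani and Cardaliaguet \cite{BC} introduced stable solutions of second order systems by linearization, and Neumann \cite{Ne} showed that stationary equilibria of generic finite state MFGs persist under perturbation. For first order MFGs, Bressan and Nguyen \cite{BN} proved that the best reply is generically single valued, and gave examples of structurally stable solutions.

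We work under assumption {\bf(A)} below. It is the setting of \cite[Section 4]{FS} with smooth costs and a continuous initial density, so it is stronger than the hypothesis of \cite[Theorem 3.1]{FS}. It involves no monotonicity, no convexity in the state and no restriction on the horizon. We call the MFG \emph{regular} if all its equilibria are nondegenerate in the sense of Definition \ref{def:reg}, which allows shocks. The results are as follows.
\begin{enumerate}
\item For large $N$, every Nash equilibrium in randomized distributed strategies is pure and symmetric (Proposition \ref{prop:sym}). This does not require regularity.
\item If the MFG is regular, then for large $N$ the distributed game has exactly as many Nash equilibria as the MFG has Lagrangian equilibria. They are paired at distance $O(1/N)$, and we identify the term of order $1/N$ (Theorem \ref{thm:dist}).
\item Suppose that $k$ initial positions are disclosed to everybody, so that $k=N$ is the open-loop game with complete information. If the MFG is regular, then with high probability every Nash equilibrium is within $O((1+\sqrt k)/N)$ of a Lagrangian equilibrium, and every Lagrangian equilibrium is that close to an exact, possibly randomized, Nash equilibrium. When $k\to\infty$, all Nash equilibria near a given Lagrangian equilibrium have the same Gaussian fluctuation (Theorem \ref{thm:pub}).
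\end{enumerate}
Regularity cannot be dropped (Subsection \ref{sec:ex}). It holds after almost every small perturbation of the terminal cost in a suitable finite dimensional space (Proposition \ref{prop:gen}). Closed-loop equilibria are not considered.

The main obstacle is that the optimal trajectory from a given point depends discontinuously on the costs. We show that it is nevertheless Lipschitz in $L^1(m_0)$, and that this remains true when each player faces a different perturbation. The first estimate is analogous to Lucier's stability estimate with respect to the flux of a conservation law \cite{Lu}. The second uses a bound on oscillations of subdifferentials as in Carlier, Delalande and M\'erigot \cite{CDM}. It is what allows us to treat disclosed positions, where best replies really jump. The scheme of the fluctuation proof is borrowed from the theory of $Z$-estimators \cite{VW}. The genericity argument follows the tradition of Smale \cite{Sm} and Harsanyi \cite{Ha}. For a single control problem, generic bounds on the set of conjugate points are due to Bressan, Mazzola and Nguyen \cite{BMN}.

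Section \ref{sec:N} introduces the games and proves the two stability estimates. In Section \ref{sec:mfg} we linearize the MFG. Section \ref{sec:conv} contains the convergence theorems and an example, and Section \ref{sec:gen} deals with genericity.

\section{The $N$-player game}\label{sec:N}

Fix $T>0$, and set $\Gamma:=C([0,T];\RR^d)$ and $e_t(\gamma):=\gamma(t)$. We write $\sharp$ for the push-forward, $d_1$ for the Monge--Kantorovich distance on $\PP_1(\RR^d)$, and $\|\cdot\|_l$ for the norm of $C^l_b(\RR^d)$. The \emph{flow} of $m\in\PP(\Gamma)$ is $\rho^m:=(e_t\sharp m)_{t\in[0,T]}$, and $\delta_\gamma$ stands for the flow $(\delta_{\gamma(t)})_t$. The following assumption is in force throughout.

\medskip\noindent
{\bf(A)} (i) $L\in C^\infty(\RR^d\times\RR^d)$ and, for some $c,C>0$,
\[
\partial^2_{vv}L(x,v)\ge cI,\qquad -C\le L(x,v)\le C(1+|v|^2),\qquad |\partial_xL(x,v)|\le C(1+|v|^2).
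\]
(ii) For each of the functions $h=f,g:\RR^d\times\PP_1(\RR^d)\to\RR$ there are functions $h^{(j)}(x,\mu,y)$, $y\in(\RR^d)^j$, $0\le j\le3$, with $h^{(0)}=h$ and, for $j\le 2$,
\[
h^{(j)}(x,\mu',y)-h^{(j)}(x,\mu,y)=\int_0^1\!\!\int h^{(j+1)}(x,\mu+\lambda(\mu'-\mu),y,z)\dd(\mu'-\mu)(z)\dd\lambda .
\]
These functions, and each of their partial derivatives in $(x,y)$, are bounded and continuous.

\noindent(iii) $m_0$ has a continuous density with compact support.
\medskip

For example, (ii) holds for $h(x,\mu)=\Psi(x,\int\phi(x,y)\dd\mu(y))$ with $\Psi,\phi\in C_b^\infty$. It implies that $\|h(\cdot,\mu)-h(\cdot,\mu')\|_l\le C_l\,d_1(\mu,\mu')$ for every $l$.

An \emph{environment} is a pair $\theta=(F,G)\in\Theta:=C([0,T];C^4_b)\times C^4_b$. We set $\|\theta\|_l:=\sup_t\|F(t)\|_l+\|G\|_l$, $\|\theta\|:=\|\theta\|_4$, and
\[
\theta[\gamma]:=\int_0^TF(t,\gamma(t))\dd t+G(\gamma(T)),\qquad J_\theta(\gamma):=\int_0^TL(\gamma,\dot\gamma)\dd t+\theta[\gamma],
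\]
with $J_\theta=+\infty$ outside $W^{1,2}$. Let $u_\theta(x)$ be the minimum of $J_\theta$ over paths starting at $x$, and let $\Sm_\theta(x)$ be the set of minimizers. A flow $\rho\in C([0,T];\PP_1(\RR^d))$ generates the environment
\[
\C(\rho):=\big((f(\cdot,\rho_t))_{t},\,g(\cdot,\rho_T)\big).
\]
Let $\OO\subset\Theta$ be the open ball with centre $0$ and radius $\sup_\rho\|\C(\rho)\|+2$. Unless stated otherwise, constants $C$ depend only on the data.

Let $X_1,X_2,\dots$ be independent with law $m_0$, and let $0\le k\le N$. In the game $\G(N,k)$, each player knows her own initial position and the values of $X_1,\dots,X_k$. Given these values, put $\nu_i:=\delta_{X_i}$ for $i\le k$ and $\nu_i:=m_0$ for $i>k$. A strategy of player $i$ is a measure $m_i\in\PP(\Gamma)$ with $e_0\sharp m_i=\nu_i$. Her cost under the profile $\mm=(m_1,\dots,m_N)$ is $\int J_{\theta_i(\mm)}\dd m_i$, where
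\[
\theta_i(\mm):=\int\C\Big(\frac1{N-1}\sum_{j\ne i}\delta_{\gamma_j}\Big)\bigotimes_{j\ne i}\dd m_j(\gamma_j)\in\OO .
\]

\begin{definition}
A profile is a \emph{Nash equilibrium} of $\G(N,k)$ if no player can lower her cost by changing her own strategy. Equivalently, for each $i$, we have $\gamma\in\Sm_{\theta_i(\mm)}(\gamma(0))$ for $m_i$-a.e.\ $\gamma$.
\end{definition}

The game $\G(N,0)$ is the game in randomized distributed open-loop strategies of \cite{FS}. The energy bound imposed on strategies there is inactive once its constant is large.

We recall some classical facts; see \cite[Chapter 6]{CS}. Let $H(x,\cdot)$ be the convex conjugate of $L(x,\cdot)$ and let $\theta\in\OO$. Minimizers exist and, with $p=\partial_vL(\gamma,\dot\gamma)$, they solve
\begin{equation}\label{ham}
\dot\gamma=\partial_pH(\gamma,p),\qquad\dot p=-\partial_xH(\gamma,p)+\nabla F(t,\gamma),
\end{equation}
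with $p(T)=-\nabla G(\gamma(T))$. The function $H$ has quadratic growth from above and below, and $|\dot\gamma|+|\frac{\mathrm d}{\mathrm dt}H(\gamma,p)|\le C(1+|p|)$ along \eqref{ham}. Hence the flow of \eqref{ham} is complete and minimizers have bounded speed.

Fix an open ball $B_0$ containing the $3$-neighbourhood of $\supp m_0$. There are a closed ball $D$ and a constant $V$ such that all minimizers starting in $B_0$ belong to
\[
Q:=\{\gamma\in W^{2,\infty}:\ \gamma([0,T])\subset D,\ |\dot\gamma|\le V,\ |\ddot\gamma|\le V\}.
\]
This set is compact in $C^1$, and $(\theta,x)\mapsto\Sm_\theta(x)$ is upper semicontinuous. Let $\theta,\theta'\in\OO$, $x,x'\in B_0$, $\gamma\in\Sm_\theta(x)$ and $\gamma'\in\Sm_{\theta'}(x')$. The competitor $\gamma+x'-x$ and Gronwall's lemma give, respectively,
\begin{gather}
u_{\theta'}(x')\le u_\theta(x)-p(0)\cdot(x'-x)+(\theta'-\theta)[\gamma]+C|x'-x|\big(|x'-x|+\|\theta'-\theta\|_1\big),\label{comp}\\
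\|\gamma-\gamma'\|_{C^1([0,t])}\le C\Big(|x-x'|+|p(0)-p'(0)|+\int_0^t\|F(\tau)-F'(\tau)\|_1\dd\tau\Big).\label{gron}
\end{gather}
In particular $u_\theta$ is Lipschitz and semiconcave on $B_0$, uniformly in $\theta$, and $-p(0)$ is a supergradient at $x$. Thus, for a.e.\ $x$, there is a unique minimizer $\gamma^x_\theta$, with initial momentum $-\nabla u_\theta(x)$.

Let $Y_\theta(x,p)$ be the position at time $T$ of the solution of \eqref{ham} starting from $(x,p)$. Let $\xi_\theta(\cdot,y)$ be the path obtained by solving \eqref{ham} backward from $(y,-\nabla G(y))$. For $\omega\in\Theta$ set
\[
W_\theta\omega(y):=\omega[\xi_\theta(\cdot,y)].
\]

\begin{lemma}\label{lem:L1}
Let $\theta,\theta'\in\OO$ and $\Lambda:=\sup_{\vartheta\in[\theta,\theta']}\|W_\vartheta(\theta'-\theta)\|_{C^1(D)}$. For every ball $B$ of radius $r\le1$ centred in $\supp m_0$ and every $t\in[0,T]$,
\[
\int_B\|\gamma^x_\theta-\gamma^x_{\theta'}\|_{C^1([0,t])}\dd x\le Cr^{d-1}\Big(\Lambda+\int_0^t\|F(\tau)-F'(\tau)\|_1\dd\tau\Big)\le Cr^{d-1}\|\theta-\theta'\|_1 .
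\]
The same bounds hold, without the factor $r^{d-1}$, for the integral with respect to $m_0$.
\end{lemma}

\begin{proof}
For $\vartheta\in\OO$, the matrix valued measure $CI-\nabla^2u_\vartheta$ is nonnegative, so it is controlled by its trace. Testing the trace against a cut-off function of $B$ and integrating by parts once, we get $|\nabla^2u_\vartheta|(B)\le Cr^{d-1}$.

Put $\omega:=\theta'-\theta$ and $\vartheta_\lambda:=\theta+\lambda\omega$. The function $\lambda\mapsto u_{\vartheta_\lambda}(x)$ is a Lipschitz minimum of affine functions. Where it is differentiable, its derivative is $\omega[\gamma]$ for any minimizer $\gamma$. Hence, for a.e.\ $x$,
\[
u_{\theta'}(x)-u_\theta(x)=\int_0^1z_\lambda(x)\dd\lambda,\qquad z_\lambda(x):=(W_{\vartheta_\lambda}\omega)\big(Y_{\vartheta_\lambda}(x,-\nabla u_{\vartheta_\lambda}(x))\big).
\]
Each $z_\lambda$ is a $C\Lambda$-Lipschitz function of the $BV$ map $x\mapsto(x,\nabla u_{\vartheta_\lambda}(x))$, so its total variation in $B$ is at most $C\Lambda r^{d-1}$. For $\zeta\in C^1_c(B;\RR^d)$ with $|\zeta|\le1$ we obtain
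\[
\int(\nabla u_{\theta'}-\nabla u_\theta)\cdot\zeta\dd x=-\int_0^1\!\!\int z_\lambda\operatorname{div}\zeta\dd x\dd\lambda\le C\Lambda r^{d-1}.
\]
Taking the supremum over $\zeta$ and using \eqref{gron} proves the first inequality. The second holds because $\partial_y\xi_\vartheta$ is bounded on $[0,T]\times D$. Finally, cover $\supp m_0$ by finitely many unit balls.
\end{proof}

In the next estimate the perturbation may depend on the starting point.

\begin{lemma}\label{lem:max}
For $\theta\in\OO$ and $\delta>0$ there is a Borel function $\Omega_{\theta,\delta}:\supp m_0\to[0,C]$ with $\int\Omega_{\theta,\delta}\dd m_0\le C\delta$ such that
\[
\|\gamma-\gamma'\|_{C^1}\le\Omega_{\theta,\delta}(x)
\]
whenever $\theta'\in\OO$, $\|\theta'-\theta\|_1\le\delta$, $\gamma\in\Sm_\theta(x)$ and $\gamma'\in\Sm_{\theta'}(x)$.
\end{lemma}

\begin{proof}
Since $Q$ is bounded, we may assume that $\delta$ is small. Let $p,p'$ be the initial momenta of $\gamma,\gamma'$. For $|z-x|=r\le1$, let $p_z$ be the initial momentum of an element of $\Sm_\theta(z)$. Write \eqref{comp} in both directions between $(\theta',x)$ and $(\theta,z)$, add the two inequalities and use \eqref{gron}. This gives
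\[
(p'-p_z)\cdot(z-x)\le C_*\delta|p'-p_z|+C(r+\delta)^2 .
\]
Take $r=2C_*\delta$, and choose $z-x$ in the direction of $p'-p$. Let $\ell(x)$ be the diameter of the set of supergradients of $u_\theta$ on $\overline B(x,r)$. As $|p_z-p|\le\ell(x)$,
\[
r\big(|p'-p|-\ell(x)\big)\le\tfrac r2\big(|p'-p|+\ell(x)\big)+C\delta^2,\qquad\text{so}\qquad|p'-p|\le3\ell(x)+C\delta .
\]
The function $\phi:=C|\cdot|^2-u_\theta$ is convex on $B_0$. Two applications of Poincar\'e's inequality give an affine function $a$ with $\|\phi-a\|_{L^1(B(x,4r))}\le Cr^2|\nabla^2\phi|(B(x,4r))$. The Lipschitz constant of a convex function on $B(x,2r)$ is at most $Cr^{-d-1}$ times its $L^1$ norm on $B(x,4r)$ \cite[Section 6.3]{EG}. Therefore
\[
\ell(x)\le Cr^{1-d}|\nabla^2\phi|(B(x,4r))+Cr .
\]
By \eqref{gron}, we can take $\Omega_{\theta,\delta}(x):=C\min\{1,\delta+r^{1-d}|\nabla^2\phi|(B(x,4r))\}$. Fubini's theorem gives the bound on its integral.
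\end{proof}

\begin{proposition}\label{prop:sym}
Under {\bf(A)} there is $N_0$ such that, for $N\ge N_0$ and in every Nash equilibrium of $\G(N,k)$, all players $i>k$ use the same strategy. This strategy is pure, that is, of the form $\gamma_\theta\sharp m_0$. In particular, all Nash equilibria of $\G(N,0)$ are pure and symmetric.
\end{proposition}

\begin{proof}
Write $\theta_i=\theta_i(\mm)$. For $i>k$, uniqueness of minimizers from a.e.\ point gives $m_i=\gamma_{\theta_i}\sharp m_0$. For $i,j>k$, the integrals defining $\theta_i$ and $\theta_j$ differ in only one of the $N-1$ paths, which has law $m_j$ in the first and $m_i$ in the second. Couple these two paths through a common initial point. By Lemma \ref{lem:L1},
\[
\|\theta_i-\theta_j\|_1\le\frac C{N-1}\int\|\gamma^x_{\theta_i}-\gamma^x_{\theta_j}\|_\infty\dd m_0(x)\le\frac{C'}{N-1}\|\theta_i-\theta_j\|_1 .
\]
Hence $\theta_i=\theta_j$ if $N>C'+1$.
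\end{proof}

\section{The mean field game and its linearization}\label{sec:mfg}

Let $\R:=C([0,T];\PP(D))$, with the distance $\mathbf d(\rho,\rho'):=\sup_td_1(\rho_t,\rho_t')$. Define the best reply flow and the fixed point map by
\[
\B(\theta):=\int\delta_{\gamma^x_\theta}\dd m_0(x),\qquad K:=\C\circ\B .
\]
By Lemma \ref{lem:L1}, $\B:\OO\to\R$ and $K:\OO\to\Theta$ are Lipschitz. The range of $K$ lies in the compact set $\K_0:=\{\C(\rho^m):m\in\PP(Q)\}$.

A \emph{Lagrangian equilibrium} is a measure $m\in\PP_1(\Gamma)$ with $e_0\sharp m=m_0$ which is concentrated on minimizers for the environment $\C(\rho^m)$. The map $\theta\mapsto\gamma_\theta\sharp m_0$ is a bijection from the fixed points of $K$ onto the Lagrangian equilibria, and we identify the two.

To differentiate, we regard $\R$ as a subset of
\[
\XX:=C([0,T];\HH),\qquad\HH:=H^{-(3d+2)}(\RR^d),
\]
and write $\|\cdot\|_*$ for the norm of $\XX$. The map $y\mapsto\delta_y$ belongs to $C^2_b(\RR^d;\HH)$, and $\|\rho-\rho'\|_*\le C\mathbf d(\rho,\rho')$. Fix $\chi\in C_c^\infty(\RR^d)$ equal to $1$ near $D$. After multiplication by $\chi(y_1)\cdots\chi(y_j)$, the kernels $h^{(j)}(\cdot,\mu,\cdot)$ define multilinear maps $h^{(j)}(\mu):\HH^j\to C^4_b$, bounded uniformly in $\mu$. In particular, for $\bar\rho\in\R$, the first order kernels define a bounded operator $\C'(\bar\rho):\XX\to\Theta$ such that, on $\R$,
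\begin{equation}\label{Cdiff}
\|\C(\rho)-\C(\rho')-\C'(\bar\rho)(\rho-\rho')\|\le C\big(\|\rho-\bar\rho\|_*+\|\rho'-\bar\rho\|_*\big)\|\rho-\rho'\|_* .
\end{equation}

A minimizer $\gamma\in\Sm_\theta(x)$ is \emph{degenerate} if the matrix $\partial_y\xi_\theta(0,\gamma(T))$ is singular. Let $Z(\theta)$ be the set of $x\in\supp m_0$ which have a degenerate minimizer or at least three minimizers. Ordinary shock points, with exactly two nondegenerate minimizers, do not belong to $Z(\theta)$. We write $\mathcal H^s$ for Hausdorff measure.

\begin{proposition}\label{prop:diff}
If $\bar\theta\in\OO$ and $\mathcal H^{d-1}(Z(\bar\theta))=0$, then $\B:\OO\to\XX$ is strictly differentiable at $\bar\theta$. That is, there is a bounded operator $\B'(\bar\theta)$ such that the Lipschitz constant of $\B-\B'(\bar\theta)$ on the ball $B(\bar\theta,r)$ tends to $0$ with $r$. The same holds for $K$, and $K'(\bar\theta)=\C'(\B(\bar\theta))\B'(\bar\theta)$ is compact.
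\end{proposition}

\begin{proof}
Let $x_0\in\supp m_0\setminus Z(\bar\theta)$. The map $(\theta,y)\mapsto\xi_\theta(\cdot,y)$ is $C^1$. By the implicit function theorem, each of the one or two minimizers from $x_0$ extends to a locally unique $C^1$ branch $\gamma_i(x,\theta)$ of paths $\xi_\theta(\cdot,y)$ starting at $x$. By upper semicontinuity, all minimizers for $(x,\theta)$ near $(x_0,\bar\theta)$ lie on these branches. In particular $Z(\bar\theta)$ is compact.

We claim that, for a continuous function $\zeta$ supported close to $x_0$, the map
\[
\B_\zeta(\theta):=\int\zeta(x)\,\delta_{\gamma^x_\theta}\dd m_0(x)
\]
is $C^1$ near $\bar\theta$. This is clear if there is one branch. If there are two, the $x$-gradient of the $C^1$ function $J_\theta(\gamma_1(x,\theta))-J_\theta(\gamma_2(x,\theta))$ is $p_2(0)-p_1(0)\ne0$. After a rotation, $\gamma_\theta^x$ therefore follows one branch for $x_1<b(x_2,\dots,x_d,\theta)$ and the other for $x_1>b(x_2,\dots,x_d,\theta)$, where $b$ is $C^1$. As the density of $m_0$ is continuous, Leibniz's rule proves the claim.

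Given $\eps>0$, cover $Z(\bar\theta)$ by finitely many open balls centred in it, with radii $r_i\le1$ and $\sum r_i^{d-1}\le\eps$. (If $d=1$, the set is empty.) A partition of unity writes $\B$, near $\bar\theta$, as the sum of a $C^1$ map and a map $\B_{\zeta_0}$, where $0\le\zeta_0\le1$ vanishes outside these balls. By Lemma \ref{lem:L1}, $\B_{\zeta_0}$ is $C\eps$-Lipschitz. So there is a bounded operator $T_\eps$ such that $\B-T_\eps$ is $2C\eps$-Lipschitz near $\bar\theta$. Then $\|T_\eps-T_{\eps'}\|\le2C(\eps+\eps')$, and the limit of $T_\eps$ is the strict derivative.

The assertion for $K$ follows from \eqref{Cdiff} and the fact that the Fr\'echet derivative of a compact map is compact \cite[Section 8]{De}.
\end{proof}

\begin{definition}\label{def:reg}
An equilibrium $\bar\theta$ is \emph{nondegenerate} if $\mathcal H^{d-1}(Z(\bar\theta))=0$ and the linearized equation $\omega=K'(\bar\theta)\omega$ has only the zero solution. The MFG is \emph{regular} if all its equilibria are nondegenerate.
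\end{definition}

At a nondegenerate equilibrium, $I-K'(\bar\theta)$ is invertible by the Fredholm alternative. Such a fixed point is isolated and has Leray--Schauder index $\pm1$. The total degree is $1$, because $K$ maps a closed ball into a compact subset of its interior \cite[Section 8]{De}. A regular MFG therefore has a finite, odd number $\kappa$ of equilibria $\theta^1,\dots,\theta^\kappa$. We set
\[
\rho^j:=\B(\theta^j),\qquad A_j:=I-K'(\theta^j),\qquad R_j:=I+\B'(\theta^j)A_j^{-1}\C'(\rho^j).
\]
The operator $R_j$ is the inverse of $I-\B'(\theta^j)\C'(\rho^j)$ on $\XX$.

\section{Convergence to the set of mean field game equilibria}\label{sec:conv}

The \emph{mean flow} of a profile is $\rho^\mm:=N^{-1}\sum_i\rho^{m_i}$. It is the expectation of the empirical flow given the disclosed positions. For $h=f,g$ and $\mu\in\PP(D)$, let $\mu_n$ be the empirical measure of $n=N-1$ independent samples of $\mu$, and set
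\[
h_N(\cdot,\mu):=\EE\,h(\cdot,\mu_n),\qquad h^\circ(\cdot,\mu):=\frac12\int h^{(2)}(\mu)[\delta_y-\mu,\delta_y-\mu]\dd\mu(y).
\]
Define $\C_N$ and $\C^\circ$ like $\C$, with $h_N$ and $h^\circ$ in place of $h$. Expansions such as the following are studied to all orders in \cite{CST}.

\begin{lemma}\label{lem:bias}
{\rm(i)} There is $c_0$ such that $\|\theta_i(\mm)-\C(\rho^\mm)\|\le c_0/N$ for all $\mm\in\PP(Q)^N$ and all $i$.

{\rm(ii)} Uniformly on $\R$, $\C_N=\C+N^{-1}\C^\circ+O(N^{-3/2})$. Moreover, $\C_N-\C$ is $CN^{-1/2}$-Lipschitz on $(\R,\mathbf d)$.
\end{lemma}

\begin{proof}
An average of $n$ independent, centred, uniformly bounded $\HH$-valued variables has $L^4$ norm $O(n^{-1/2})$. For fixed $t$, expand $h$ around the mean of the empirical measure. The linear term has zero expectation. The first order expansion gives (i), since the mean flow of the opponents of player $i$ is $\rho^\mm+O(1/N)$. The second order expansion gives the first part of (ii).

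For the second part, let $(U_i,U_i')_{i\le n}$ be independent optimal couplings of $\mu$ and $\mu'$. Let $U_i^\lambda:=U_i+\lambda(U_i'-U_i)$ have law $\mu^\lambda$ and empirical measure $\mu_n^\lambda$. Then
\[
\frac{\mathrm d}{\mathrm d\lambda}(h_N-h)(x,\mu^\lambda)=\EE\Big[\big(\nabla_yh^{(1)}(x,\mu_n^\lambda,U_1^\lambda)-\nabla_yh^{(1)}(x,\mu^\lambda,U_1^\lambda)\big)\cdot(U_1'-U_1)\Big].
\]
Conditionally on $(U_1,U_1')$, the expectation of $\|\mu_n^\lambda-\mu^\lambda\|_\HH$ is $O(n^{-1/2})$. So the right-hand side has $C^4_b$ norm at most $Cn^{-1/2}d_1(\mu,\mu')$.
\end{proof}

\subsection{Distributed strategies}

\begin{theorem}\label{thm:dist}
Assume {\bf(A)} and that the MFG is regular, with equilibria $\theta^1,\dots,\theta^\kappa$. For all large $N$, the game $\G(N,0)$ has exactly $\kappa$ Nash equilibria. In the $j$-th one all players use the strategy $\gamma_{\theta^j_N}\sharp m_0$, where their common environment $\theta_N^j$ satisfies
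\begin{equation}\label{rate}
\|\theta_N^j-\theta^j\|+\int\|\gamma^x_{\theta^j_N}-\gamma^x_{\theta^j}\|_{C^1}\dd m_0(x)\le\frac CN .
\end{equation}
Moreover, in $\Theta$ and $\XX$ respectively,
\[
N(\theta^j_N-\theta^j)\to A_j^{-1}\C^\circ(\rho^j),\qquad N\big(\B(\theta_N^j)-\rho^j\big)\to\B'(\theta^j)A_j^{-1}\C^\circ(\rho^j).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:sym}, for large $N$ the Nash equilibria are in bijection with the fixed points of $K_N:=\C_N\circ\B$. Choose disjoint closed balls $U_j\subset\OO$ centred at $\theta^j$ on which $A_j^{-1}(K-K'(\theta^j))$ is $\frac14$-Lipschitz. The map
\[
\theta\mapsto A_j^{-1}\big(K_N(\theta)-K'(\theta^j)\theta\big)
\]
has the same fixed points as $K_N$. By Lemma \ref{lem:bias}(ii), for large $N$ it is $\frac12$-Lipschitz on $U_j$ and moves $\theta^j$ by at most $C/N$. It thus has exactly one fixed point $\theta_N^j\in U_j$, and $\|\theta^j_N-\theta^j\|\le2C/N$. Lemma \ref{lem:L1} now gives \eqref{rate}.

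Every fixed point of $K_N$ satisfies $\|\theta-K(\theta)\|\le C/N$. Since $\K_0$ is compact, any sequence of such points with $N\to\infty$ has a subsequence converging to a fixed point of $K$. So for large $N$ there is none outside $\bigcup_jU_j$. Finally,
\[
\theta^j_N-\theta^j=K'(\theta^j)(\theta_N^j-\theta^j)+N^{-1}\C^\circ(\rho^j)+o(1/N),
\]
which gives the two limits.
\end{proof}

\begin{remark}
By \eqref{rate}, the equilibrium strategies converge at rate $1/N$ in $\PP_1(\Gamma)$. The associated value functions converge at the same rate, uniformly on $\RR^d\times[0,T]$, because they differ by at most $(1+T)\|\theta_N^j-\theta^j\|_0$. Under the present hypotheses this also quantifies \cite[Theorem 4.1]{FS}.
\end{remark}

\subsection{Disclosed initial positions}

For $\theta\in\OO$ put
\[
S_k(\theta):=\sum_{i\le k}\big(\delta_{\gamma_\theta^{X_i}}-\B(\theta)\big).
\]
The summands are independent, identically distributed, centred and bounded in the Hilbert space $H^1(0,T;\HH)\subset\XX$. Hence $\EE\|S_k(\theta)\|_*\le C\sqrt k$, and $k^{-1/2}S_k(\theta)$ converges in law in $\XX$ to a centred Gaussian variable $\mathbb G_\theta$ with
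\[
\EE\big[\langle\phi,\mathbb G_\theta(t)\rangle\langle\phi',\mathbb G_\theta(t')\rangle\big]=\operatorname{Cov}\big(\phi(\gamma_\theta^{X_1}(t)),\phi'(\gamma_\theta^{X_1}(t'))\big).
\]
We measure the distance from a profile to the $j$-th equilibrium by
\[
\Delta_j(\mm):=\|\rho^\mm-\rho^j\|_*+\max_i\|\theta_i(\mm)-\theta^j\|+\frac1N\sum_{i=1}^N\int\|\gamma-\gamma_{\theta^j}^{\gamma(0)}\|_{C^1}\dd m_i(\gamma).
\]
Let $j(\mm)$ be an index minimizing $\|\rho^\mm-\rho^j\|_*$. Statements about suprema over equilibria are understood in outer probability.

\begin{theorem}\label{thm:pub}
Assume {\bf(A)} and that the MFG is regular. Let $k=k_N\in\{0,\dots,N\}$, let $r_N:=(1+\sqrt k)/N$, and let $\mathcal E_N$ be the random set of Nash equilibria of $\G(N,k)$.

{\rm(i)} For every $\eta>0$ there is $M$ such that, for large $N$ and with probability at least $1-\eta$,
\[
\sup_{\mm\in\mathcal E_N}\min_j\Delta_j(\mm)\le Mr_N\qquad\text{and}\qquad\max_j\inf_{\mm\in\mathcal E_N}\Delta_j(\mm)\le Mr_N .
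\]

{\rm(ii)} If $k\to\infty$, then
\[
\sup_{\mm\in\mathcal E_N}\Big\|\frac N{\sqrt k}\big(\rho^\mm-\rho^{j(\mm)}\big)-R_{j(\mm)}\frac{S_k(\theta^{j(\mm)})}{\sqrt k}\Big\|_*\longrightarrow0\quad\text{in probability}.
\]
In particular, for any measurable choice of $\mm_N\in\mathcal E_N$ such that $j(\mm_N)=j$ with probability tending to $1$, the variable $Nk^{-1/2}(\rho^{\mm_N}-\rho^j)$ converges in law to $R_j\mathbb G_{\theta^j}$.

{\rm(iii)} If $k=N$, then {\rm(ii)} also holds with $\rho^\mm$ replaced by the empirical flow $N^{-1}\sum_i\delta_{\gamma_i}$, uniformly over $\gamma_i\in\supp m_i$.
\end{theorem}

Since $R_j$ is invertible and $\mathbb G_{\theta^j}\ne0$, the rate in (i) is attained whenever $k\to\infty$.

We say that a profile \emph{responds to} $\theta$ if each $m_i$ is concentrated on minimizers for some environment in $\OO$, depending on $i$, at distance at most $c_0/N$ from $\theta$. By Lemma \ref{lem:bias}(i), a Nash equilibrium $\mm$ responds to $\C(\rho^\mm)\in\K_0$.

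\begin{lemma}\label{lem:samp}
{\rm(i)} For every compact $\K\subset\OO$, almost surely,
\[
\sup\big\{\|\rho^\mm-\B(\theta)\|_*:\ k\le N,\ \theta\in\K,\ \mm\text{ responds to }\theta\text{ in }\G(N,k)\big\}\longrightarrow0\quad\text{as }N\to\infty .
\]

{\rm(ii)} Let $\bar\theta\in\K_0$. For all small $\lambda>0$ there are random variables $\Xi_{k,\lambda}\ge0$, with $\EE\,\Xi_{k,\lambda}\le C(1+k^{1/3})/\lambda$, such that for every $\theta\in\K_0$ and every $\mm$ responding to $\theta$,
\[
\big\|N(\rho^\mm-\B(\theta))-S_k(\bar\theta)\big\|_*\le C\lambda k\|\theta-\bar\theta\|+\Xi_{k,\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\delta\ge1/N$, let $\theta'\in\OO$ satisfy $\|\theta-\theta'\|\le\delta$, and let $\mm$ respond to $\theta$. We apply Lemma \ref{lem:max} to the players $i\le k$. By Lemma \ref{lem:L1}, each of the other players has flow $\B(\theta)+O(1/N)$. Therefore
\begin{equation}\label{net}
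\big\|N(\rho^\mm-\B(\theta))-S_k(\theta')\big\|_*\le C\sum_{i\le k}\Omega_{\theta',(c_0+1)\delta}(X_i)+Ck\delta+C .
\end{equation}
For (i), let $\theta'$ range over a finite $\delta$-net of $\K$. By the strong law of large numbers, $\max_{k\le N}\|S_k(\theta')\|_*/N\to0$, and the upper limit of the supremum in (i) is at most $C\delta$. Now let $\delta\to0$.

For (ii) we need the size of the nets. A ball of radius $R$ in $W^{l,\infty}$, over a fixed ball of $\RR^m$, has a $\delta$-net for the uniform norm whose cardinality has logarithm at most $C(R/\delta)^{m/l}$ \cite[Theorem 2.7.1]{VW}. One point suffices if $R\le\delta$. Let $(\mathsf e_n)_{n\in\mathbb Z^d}$ be the Fourier basis of a large cube containing $\supp\chi$. Expanding $\chi(y)h^{(1)}(x,\mu,y)$ in this basis gives
\[
\|\C(\rho)-\C(\rho')\|\le C\sup_{t,n}\,(1+|n|)^{-2d-4}|\langle\mathsf e_n,\rho_t-\rho_t'\rangle| .
\]
For $m\in\PP(Q)$, the function $t\mapsto(1+|n|)^{-2d-4}\langle\mathsf e_n,\rho^m_t\rangle$ has $W^{2,\infty}$ norm at most $C(1+|n|)^{-2d-2}$. Since $\sum_n(1+|n|)^{-d-1}<\infty$, the set $\K_0$ contains a $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le C\delta^{-1/2}$.

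Next, the unit ball of $H^{3d+2}$ is bounded in $C^{2d}(D)$. So the functions $\gamma\mapsto\phi(\gamma(t))$ on $Q$, with $t\in[0,T]$ and $\phi$ in that ball, have a uniform $\delta$-net indexed by a set $\mathcal T$ of such pairs $(t,\phi)$, with $\log|\mathcal T|\le C\delta^{-1/2}$.

We use the following inequality. For each $\alpha$ in a finite set $I$, let $(\zeta_i^\alpha)_i$ be independent centred variables with variance $v_\alpha$, bounded by $1/\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\EE\exp(\lambda\sum_{i\le k}\zeta_i^\alpha-\lambda^2kv_\alpha)\le1$. By Jensen's inequality,
\begin{equation}\label{bern}
\EE\max_{\alpha\in I}\Big(\sum_{i\le k}\zeta_i^\alpha-\lambda kv_\alpha\Big)^+\le\lambda^{-1}\log(1+|I|).
\end{equation}
Apply \eqref{bern}, for $\theta'\in\mathcal N$ and $(t,\phi)\in\mathcal T$, to the centred versions of the bounded variables
\[
\Omega_{\theta',(c_0+1)\delta}(X_i)\qquad\text{and}\qquad\phi(\gamma_{\theta'}^{X_i}(t))-\phi(\gamma_{\bar\theta}^{X_i}(t)).
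\]
By Lemmas \ref{lem:max} and \ref{lem:L1}, their variances are at most $C\delta$ and $C\|\theta'-\bar\theta\|$. For $\delta\le1$ we obtain a variable $\Xi'\ge0$ with $\EE\,\Xi'\le C\delta^{-1/2}/\lambda$ such that, for all $\theta'\in\mathcal N$,
\[
\sum_{i\le k}\Omega_{\theta',(c_0+1)\delta}(X_i)+\|S_k(\theta')-S_k(\bar\theta)\|_*\le C\lambda k\|\theta'-\bar\theta\|+Ck\delta+\Xi' .
\]
For $k\ge1$, take $\delta=k^{-2/3}\ge1/N$ and combine this with \eqref{net}. For $k=0$, \eqref{net} alone suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pub}]
\emph{Step 1: location of the Nash equilibria.} Let $\mm\in\mathcal E_N$ and $\theta:=\C(\rho^\mm)$. By Lemma \ref{lem:samp}(i), $\|\rho^\mm-\B(\theta)\|_*$ and $\|\theta-K(\theta)\|$ tend to $0$, almost surely and uniformly in $\mm$. Write $j=j(\mm)$ and $z:=\rho^\mm-\rho^j$. As $\K_0$ is compact, $z\to0$ in the same sense.

By \eqref{Cdiff} and Proposition \ref{prop:diff}, we have $\|\theta-\theta^j\|\le C\|z\|_*$ and
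\[
\big(I-\B'(\theta^j)\C'(\rho^j)\big)z=\rho^\mm-\B(\theta)+o(\|z\|_*).
\]
Apply Lemma \ref{lem:samp}(ii) to each $\theta^j$, and let $\Xi_{k,\lambda}$ now denote the sum of the resulting variables. Since $k\le N$,
\begin{equation}\label{lin}
\|z-N^{-1}R_jS_k(\theta^j)\|_*\le(C\lambda+o(1))\|z\|_*+CN^{-1}\Xi_{k,\lambda}.
\end{equation}
Fixing $\lambda$ small, we see that $\sup_\mm\|z\|_*/r_N$ is bounded in probability. By Lemma \ref{lem:bias}(i), the same holds for the second term of $\Delta_j$. When that term is at most $\delta:=M'r_N$, Lemmas \ref{lem:L1} and \ref{lem:max} bound the third by
\[
C\delta+N^{-1}\sum_{i\le k}\Omega_{\theta^j,\delta}(X_i),
\]
which has expectation at most $C\delta$. Markov's inequality gives the first bound in (i), with $j=j(\mm)$.

If $k\to\infty$, then $\Xi_{k,\lambda}/\sqrt k\to0$ in probability for each $\lambda$. Multiply \eqref{lin} by $N/\sqrt k$, let $N\to\infty$, and then let $\lambda\to0$. This proves (ii).

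If $k=N$ and $\gamma_i\in\supp m_i$, the pure profile $(\gamma_i)_i$ also responds to $\theta$. By Lemma \ref{lem:samp}(ii), its flow differs from $\rho^\mm$ by at most $C\lambda\|z\|_*+2\Xi_{N,\lambda}/N$. This proves (iii).

\emph{Step 2: existence near each $\theta^j$.} Let $r\in(0,1)$ be small enough that, on the closed ball $U$ with centre $\theta^j$ and radius $r$,
\[
\big\|A_j^{-1}\big(K(\theta)-\theta^j-K'(\theta^j)(\theta-\theta^j)\big)\big\|\le r/2,
\]
and that $U$ contains no other equilibrium. Let $\pi$ be the radial retraction onto $U$, and set
\[
\Phi(\theta,\mm):=\theta^j+A_j^{-1}\big(\C(\rho^\mm)-\theta^j-K'(\theta^j)(\theta-\theta^j)\big).
\]
The set $\K_0$ and the operator $K'(\theta^j)$ are compact. Hence $\pi\circ\Phi$ maps $U\times\PP(Q)^N$ into a compact convex set $\K\subset U$ which does not depend on $N$.

Let $\mathcal M$ be the compact convex set of profiles in $\PP(Q)^N$ with initial laws $\nu_i$. To $(\theta,\mm)\in\K\times\mathcal M$ associate the set of pairs $(\pi(\Phi(\theta,\mm)),\mm')$, where $\mm'\in\mathcal M$ and each $m_i'$ is concentrated on minimizers for
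\[
\vartheta_i:=\theta+\theta_i(\mm)-\C(\rho^\mm).
\]
For $N>c_0$ these environments belong to $\OO$. The condition on $m_i'$ reads $\int J_{\vartheta_i}\dd m_i'=\int u_{\vartheta_i}\dd\nu_i$. So the correspondence has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, it has a fixed point $(\theta,\mm)$.

The profile $\mm$ responds to $\theta\in\K$. By Lemma \ref{lem:samp}(i), almost surely and for large $N$, we have $\|A_j^{-1}(\C(\rho^\mm)-K(\theta))\|\le r/2$. Then $\Phi(\theta,\mm)\in U$, so $\theta=\Phi(\theta,\mm)$, which means that $\theta=\C(\rho^\mm)$. Hence $\vartheta_i=\theta_i(\mm)$ and $\mm$ is a Nash equilibrium. Since $\theta\in U$, Step 1 shows that $j(\mm)=j$ for large $N$, and gives the second bound in (i).
\end{proof}

\subsection{An example}\label{sec:ex}

Let $d=T=1$, $L=v^2/2$ and $f=0$. Let $m_0$ be supported in $[-1,1]$, with mean $0$ and variance $\sigma^2$. Take $b,\beta,\phi\in C_b^\infty(\RR)$ with $|b''|\le1$, $|\beta|\le2$ and $|\phi'|\le1$, such that $\beta(z)=z$ for $|z|\le1$ and $\phi(x)=x$ for $|x|\le3+\|b\|_0$. Set
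\[
g(x,\mu):=-\phi(x)\big[b(\langle\phi,\mu\rangle)+\beta(\operatorname{Var}_\mu\phi-\sigma^2)\big].
\]
Every environment that occurs has the form $(0,-a\phi)$ with $|a|\le2+\|b\|_0$, and its minimizers from $[-1,1]$ are the paths $x+at$. Thus Lagrangian equilibria correspond to solutions of $a=b(a)$. With $n=N-1$ large, Nash equilibria of $\G(N,0)$ correspond to solutions of
\[
a_N=\EE\,b\Big(a_N+\frac1n\sum_{i\le n}X_i\Big)-\frac{\sigma^2}n,\qquad\text{which satisfy}\qquad a_N-b(a_N)\le-\frac{\sigma^2}{2n}.
\]
\begin{itemize}
\item If $b=0$, the MFG is regular. Indeed $Z(0)$ is empty, and $K'(0)$ has range in the line through $(0,\phi)$ and vanishes on that line. Here $a_N=-\sigma^2/n$, so \eqref{rate} is sharp.
\item If $a-b(a)=a^2/4$ near $0$, the isolated equilibrium $a=0$ is not a cluster point of Nash equilibria.
\item If $a-b(a)$ is odd and strictly increasing, the equilibrium is unique. Choosing this function flat enough at $0$ makes $a_N\to0$ arbitrarily slowly.
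\end{itemize}

\section{Genericity of regular games}\label{sec:gen}

Let $E_n$ be the space of products of $\chi$ with polynomials of degree at most $n$.

\begin{proposition}\label{prop:gen}
Assume {\bf(A)}. There are $n_0$ and $r_0>0$ such that, for every $n\ge n_0$ and Lebesgue-a.e.\ $\psi\in E_n$ with $\|\psi\|_4<r_0$, the MFG with terminal cost $g(x,\mu)+\psi(x)$ is regular. Theorems \ref{thm:dist} and \ref{thm:pub} apply to all these games.
\end{proposition}

\begin{proof}
For $\|\psi\|_4<1$, the perturbed equilibria are the solutions in $\OO$ of $\theta=K(\theta)+(0,\psi)$. Their flows lie in a compact set. As $\psi\to0$ they accumulate only at unperturbed equilibrium flows, which form a compact set. It is therefore enough to fix an unperturbed equilibrium $\theta^*$, with flow $\rho^*$, and to treat the equilibria whose flows lie in some neighbourhood of $\rho^*$ independent of $n$.

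\emph{Step 1: a Lipschitz parametrization.} Let $\eps>0$ be small. Set $w(\rho):=W_{\theta^*}\C(\rho)$, which is Lipschitz from $\R$ to $C^3(D)$. Choose $n_1$ and a bounded linear map $P:C^3(D)\to E_{n_1}$ with
\[
\|\phi-P\phi\|_{C^2(D)}\le\eps\|\phi\|_{C^3(D)} .
\]
For instance, extend $\phi$ to a cube and take a Bernstein polynomial; the approximation is uniform because $C^3$ embeds compactly in $C^2$. For $n\ge n_1$ and $s\in E_n$ define
\[
\theta(\rho,s):=\C(\rho)+(0,s-Pw(\rho)),\qquad s^*:=Pw(\rho^*).
\]
Note that $W_\vartheta(0,\phi)=\phi$. Therefore
\begin{multline*}
W_\vartheta\big(\theta(\rho,s)-\theta(\rho',s')\big)-(s-s')\\
=(W_\vartheta-W_{\theta^*})(\C(\rho)-\C(\rho'))+(I-P)(w(\rho)-w(\rho')).
\end{multline*}
If $\|\vartheta-\theta^*\|\le\eps$, then $\xi_\vartheta(t,\cdot)-\xi_{\theta^*}(t,\cdot)$ is $O(\eps)$ in $C^2(D)$, and hence
\begin{equation}\label{key}
\big\|W_\vartheta\big(\theta(\rho,s)-\theta(\rho',s')\big)-(s-s')\big\|_{C^2(D)}\le C\eps\,\mathbf d(\rho,\rho').
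\end{equation}
Put $\mathbf d_\lambda(\rho,\rho'):=\sup_te^{-\lambda t}d_1(\rho_t,\rho'_t)$. As long as both environments are within $\eps$ of $\theta^*$, Lemma \ref{lem:L1} and \eqref{key} give
\[
\mathbf d_\lambda\big(\B(\theta(\rho,s)),\B(\theta(\rho',s'))\big)\le C\|s-s'\|_{C^1(D)}+C(\eps e^{\lambda T}+\lambda^{-1})\,\mathbf d_\lambda(\rho,\rho').
\]
Fix $\lambda$ large and then take $\eps$ small, so that the last coefficient is at most $\frac12$. There are then a closed $\mathbf d_\lambda$-ball $\mathcal U$ around $\rho^*$ and an open $\|\cdot\|_4$-ball $\mathcal V\subset E_n$ around $s^*$, with radii independent of $n$, such that $\|\theta(\rho,s)-\theta^*\|\le\eps$ on $\mathcal U\times\mathcal V$ and $\rho\mapsto\B(\theta(\rho,s))$ contracts $\mathcal U$ into its interior. Its fixed point $\rho(s)$ satisfies
\begin{equation}\label{lip}
\mathbf d(\rho(s),\rho(s'))\le C\|s-s'\|_{C^1(D)},
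\end{equation}
with $C$ independent of $\eps$ and $n$.

Set $\theta(s):=\theta(\rho(s),s)$ and $\Psi(s):=s-Pw(\rho(s))$. If $\psi\in E_n$ is small and $\rho$ is an equilibrium flow for $g+\psi$ close to $\rho^*$, then $s:=\psi+Pw(\rho)$ belongs to $\mathcal V$, $\rho=\rho(s)$ and $\psi=\Psi(s)$.

In Steps 2 and 3 we show that, for $\eps$ small and $n$ large,
\[
\mathcal Z:=\{(s,x):s\in\mathcal V,\ x\in Z(\theta(s))\}
\]
is covered by countably many Lipschitz images of subsets of $\RR^{\dim E_n+d-2}$. In these two steps, the prefix $\delta$ denotes the difference between two configurations.

\emph{Step 2: degenerate minimizers.} Let $\mathsf X_F(y,q)$ be the initial position of the solution of \eqref{ham} ending at $(y,q)$. At the terminal data of a minimizer, $\partial_q\mathsf X_F$ is invertible. Indeed, consider a solution of the linearized system whose position component vanishes at $0$ and $T$. The second variation is nonnegative on variations vanishing at $0$, and it is zero on this position component, which therefore lies in its kernel. The natural boundary condition then forces the terminal momentum component to vanish, so the solution is zero. By compactness, for small $\eps$, $|\det\partial_q\mathsf X_F|$ is bounded below along all minimizers from $\supp m_0$ with $\|\theta-\theta^*\|\le\eps$.

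Take such a minimizer, from $x$ to $y$, and solve $\mathsf X_F(y',q(y'))=x$ for $y'$ near $y$, with $q(y)=-\nabla G(y)$. The cost of the corresponding path from $x$ to $y'$ has gradient $q(y')+\nabla G(y')$ and a local minimum at $y$. If the minimizer is degenerate, a unit vector $v\in\ker\partial_y\xi_\theta(0,y)$ lies in the kernel of the Hessian of this cost. Minimality then makes the third derivative along $v$ vanish. Thus
\[
\nabla^2G(y)v=-\nabla q(y)v,\qquad\nabla^3G(y)[v,v,v]=-v\cdot\nabla^2q(y)[v,v].
\]
The derivatives of $q$ are rational functions of the first two derivatives of $\mathsf X_F$ at $(y,-\nabla G(y))$, with denominators bounded below. So the right-hand sides are Lipschitz in $y$, $v$, $G\in C^1(D)$ and $F$. By \eqref{lip}, $\|\delta\theta-(0,\delta s)\|\le C_P\|\delta s\|_{C^1(D)}$. Hence any two degenerate configurations $(s,y,v)$ and $(s',y',v')$ satisfy
\begin{equation}\label{cone}
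|\nabla^2\delta s(y)v|+|\nabla^3\delta s(y)[v,v,v]|\le C_1\big(|\delta y|+|\delta v|+\|\delta s\|_{C^1(D)}\big),
\end{equation}
where $C_1$ depends on $P$ but not on $n$.

Fix $(y_0,v_0)\in D\times S^{d-1}$. For $(a,b)\in\RR^d\times\RR$ and $z=y-y_0$, consider the function $(a\cdot z)(v_0\cdot z)+b(v_0\cdot z)^3$, cut off at scale $r$ around $y_0$. Its $C^1$ norm is at most $Cr(|a|+|b|)$, while the left-hand side of \eqref{cone} for this function at $(y_0,v_0)$ is at least $|a|+|b|$. Take $r$ small and approximate a basis of these functions by polynomials in $C^3(D)$. For large $n$, this gives a subspace $E'\subset E_n$ of dimension $d+1$ such that
\[
|\nabla^2e(y)v|+|\nabla^3e(y)[v,v,v]|\ge2C_1\|e\|_{C^1(D)}\qquad\text{for all }e\in E'
\]
and all $(y,v)$ near $(y_0,v_0)$. Finitely many such neighbourhoods cover $D\times S^{d-1}$, so one $n_0\ge\max\{n_1,2\}$ serves for all of them.

In each neighbourhood, split $E_n$ into $E'$ and a complement. By \eqref{cone}, on degenerate configurations the $E'$-component of $s$ is a Lipschitz function of $y$, $v$ and the other component. These remaining variables have dimension $\dim E_n-(d+1)+(2d-1)=\dim E_n+d-2$. Since $x=\xi_{\theta(s)}(0,y)$ is Lipschitz in $(s,y)$, this part of $\mathcal Z$ is covered as claimed.

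\emph{Step 3: triple points.} Consider configurations $(s,x,\gamma_1,\gamma_2,\gamma_3)$ with distinct $\gamma_i\in\Sm_{\theta(s)}(x)$. Fix one, with endpoints $y_i$ and initial momenta $p_i$; the latter are distinct. For two configurations tending to the fixed one, use \eqref{comp} in both directions, followed by \eqref{key} and \eqref{lip}. The difference $\delta u$ of their values satisfies
\begin{equation}\label{triple}
\delta u=-p_i\cdot\delta x+\delta s(y_i)+\zeta(y_i)+o(|\delta x|+|\delta s|),\qquad i=1,2,3,
\end{equation}
for a function $\zeta$ with $\|\zeta\|_{C^2(D)}\le C\eps\|\delta s\|_{C^1(D)}$. If the $p_i$ are not collinear, subtracting these relations shows that, locally, two coordinates of $x$ are Lipschitz functions of $s$ and the other coordinates.

Otherwise, after relabelling, $p_2=\alpha p_1+(1-\alpha)p_3$ with $0<\alpha<1$. Set
\[
\varrho:=\alpha(1-\alpha)|p_1-p_3|^2,\qquad\Pi\phi:=\alpha\phi(y_1)+(1-\alpha)\phi(y_3)-\phi(y_2).
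\]
The endpoint is a $C^2$ function of the initial momentum. Conversely, the initial momentum of a minimizer is a Lipschitz function of its endpoint. Hence
\[
|\alpha y_1+(1-\alpha)y_3-y_2|\le C\varrho,\qquad\varrho/C\le\alpha|y_1-y_2|^2+(1-\alpha)|y_3-y_2|^2\le C\varrho .
\]
It follows that $|\Pi\phi|\le C\varrho\|\phi\|_{C^2(D)}$, and that $\Pi e\ge\varrho/C$ for $e:=\chi|\cdot-y_2|^2\in E_n$. These constants do not depend on $\eps$, on $n$ or on the configuration.

By \eqref{triple}, $\Pi(\delta s+\zeta)=o(|\delta x|+|\delta s|)$. Write $\delta s=\tau e+s^\perp$, with $s^\perp$ in a fixed complement of $e$. Then
\[
|\tau|\le C\eps|\tau|+C_n|s^\perp|+o(|\delta x|+|\delta s|).
\]
We fix $\eps$ so that, in addition to the earlier requirements, $C\eps\le\frac12$ here. Relation \eqref{triple} also gives $|(p_1-p_3)\cdot\delta x|\le C_n|\delta s|+o(|\delta x|)$. So again two coordinates of $(s,x)$ are locally Lipschitz functions of the others. Countably many neighbourhoods cover all configurations, which proves the claim on $\mathcal Z$.

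\emph{Step 4: conclusion.} The set $\mathcal Z$ is $\mathcal H^{\dim E_n+d-1}$-null. Eilenberg's inequality \cite[2.10.25]{Fe} states that
\[
\int^*_{\mathcal V}\mathcal H^{d-1}(Z(\theta(s)))\dd s\le C_n\,\mathcal H^{\dim E_n+d-1}(\mathcal Z),
\]
so $\mathcal H^{d-1}(Z(\theta(s)))=0$ for a.e.\ $s$. The Lipschitz map $\Psi:\mathcal V\to E_n$ is differentiable a.e.\ and sends null sets to null sets. By the area formula, it also sends $\{\det\Psi'=0\}$ to a null set. Thus, for a.e.\ $\psi$ and every $s\in\Psi^{-1}(\psi)$, the derivative $\Psi'(s)$ exists and is invertible, and $\mathcal H^{d-1}(Z(\theta(s)))=0$.

Fix such $\psi$ and $s$, put $\theta:=\theta(s)$, and suppose that $\omega=K'(\theta)\omega$. Let $\rho_\tau:=\B(\theta+\tau\omega)$ and $s_\tau:=\psi+Pw(\rho_\tau)$. As $\tau\to0$,
\[
\theta(\rho_\tau,s_\tau)=K(\theta+\tau\omega)+(0,\psi)=\theta+\tau\omega+o(\tau).
\]
So $\rho_\tau$ is fixed, up to $o(\tau)$, by the contraction with parameter $s_\tau$. Hence $\mathbf d(\rho(s_\tau),\rho_\tau)=o(\tau)$ and $\Psi(s_\tau)=\psi+o(\tau)$. Since $s_\tau\to s$ and $\Psi'(s)$ is invertible, $s_\tau-s=o(\tau)$. By \eqref{lip}, $\mathbf d(\rho_\tau,\rho(s))=o(\tau)$. Therefore
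\[
\tau\omega=\C(\rho_\tau)-\C(\rho(s))+o(\tau)=o(\tau),
\]
that is, $\omega=0$. The equilibrium is nondegenerate.
\end{proof}

\end{document}
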